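# Robustness Margins from Vanishing Sensitivities in Quantum Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a fidelity-threshold margin is guaranteed when the first nominal derivatives of a quantum gate vanish. The system is closed and finite-dimensional, the control is piecewise constant, and one static parameter enters the Hamiltonian affinely. If the first $n-1\ge1$ derivatives of the propagator vanish, we prove that its deviation is at most $n/(n^2-1)$ times the first-order bound, at every parameter value and in every unitarily invariant norm. The Frobenius-norm Lipschitz radius of O'Neil et al. can therefore be multiplied by $n-1/n$ in any dimension. Over unrestricted control Hamiltonians, the constant in the norm inequality is asymptotically optimal. For that class and perfect nominal fidelity, we also determine the large-$n$ guaranteed margin of every perturbation structure within a factor of two. Derivatives of the fidelity behave differently. There are systems with arbitrarily small nominal error in which any prescribed number of them vanish, yet the margin is at most ten Lipschitz radii.

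## I. Introduction

A quantum gate must keep its fidelity above a threshold when Hamiltonian parameters depart from their design values. Building on sensitivity bounds [2], O'Neil et al. [1] certify this for one scalar parameter. They obtain a safe radius from the Frobenius norm of the perturbation and enlarge it by evaluating the fidelity at new centers. They also observe that the nominal sensitivity does not rank controllers consistently by margin. Yet composite pulses [3], [4] and dynamically corrected gates [5] are designed from nominal data alone, by cancelling derivatives. First-order distance bounds [1], [6] do not see these cancellations. Bounds that do see them are usually stated in the operator norm, both for averaged first-order errors [7], [8] and for high-order decoupling [9]–[11]. On many qubits, that norm can greatly exceed the normalized Frobenius norm. Average-case estimates for product formulas [12], [13] use Schatten norms of nested commutators, which the normalized Frobenius norm of the Hamiltonian does not control.

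We ask what *vanishing nominal derivatives* certify when only the Frobenius constant of [1] is known. One might expect very little, since a large perturbation on a small subspace can make high derivatives arbitrarily large. However, such a subspace contributes little to the trace fidelity. To exploit this when the control mixes all subspaces, we apply a Schwarz lemma to exterior powers of the gate error. Combining exterior powers with complex analysis is a known method for trace inequalities [14]. Our extremal examples use the factorization behind quantum signal processing [15], [16].

Our contributions are: (i) a bound on all singular values of the gate error when nominal derivatives vanish, giving an asymptotically sharp inequality for unitarily invariant norms; (ii) certified radii that grow linearly with the order of cancellation, and their asymptotic tightness for unrestricted, nominally perfect controllers; (iii) examples showing that vanishing derivatives of an imperfect fidelity give no such growth; and (iv) a certificate that tolerates residual derivatives of the propagator.

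## II. Quantum Dynamics and Control Problem

Let $N\ge2$ be the dimension. A *controller* consists of Hermitian matrices $H^{(k)}$ and real weights $\alpha^{(k)}$ on $\tau$ intervals of length $\Delta$. A deviation $\delta\in\mathbb R$ of the uncertain parameter acts through a Hermitian *structure* $\overline H\ne0$. We take $\operatorname{Tr}\overline H=0$, since a multiple of the identity changes only the global phase. The propagator is the ordered product

$$U(\delta)=\prod_{k=1}^{\tau}\exp\!\big[-\mathrm i\Delta\big(H^{(k)}+\delta\alpha^{(k)}\overline H\big)\big].\tag{1}$$

For a target $U_f$, the fidelity is $\mathcal F_\delta=|\operatorname{Tr}U_f^\dagger U(\delta)|/N$. Given a threshold $\mathcal F_{\rm Th}=1-\varepsilon$ with $0<\mathcal F_{\rm Th}<\mathcal F_0$, the *margin* is

$$\mathcal M=\inf\{|\delta|:\mathcal F_\delta\le\mathcal F_{\rm Th}\}.$$

Define the *exposure* $T=\Delta\sum_k|\alpha^{(k)}|$, assumed positive, and set $V=T\overline H$ and $C=\|V\|_F$. The nominal certificate of [1, Thm. 2] is

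$$\mathcal M\ge R_{\rm Lip}:=\frac{\sqrt N}{C}\,\frac{\mathcal F_0-\mathcal F_{\rm Th}}{\sqrt{1-\mathcal F_{\rm Th}^2}}.\tag{2}$$

Like (2), our certificates hold for every choice of the $H^{(k)}$, and hence for any given drift and control Hamiltonians. Our sharpness statements concern the *unrestricted* class (1). This class contains every product of fixed unitaries and factors $e^{-\mathrm i\delta c_l\overline H}$, with exposure $\sum_l|c_l|$. To see this, set either $\alpha^{(k)}$ or $H^{(k)}$ to zero on each interval.

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values and $\|A\|=s_1(A)$. The exterior power $\wedge^rA$ is the matrix of $r\times r$ minors of $A$, with $\wedge^0A=1$. It is multiplicative, and $\|\wedge^rA\|=s_1(A)\cdots s_r(A)$ [17]. The structure enters our bounds through

$$S_r=\sum_{j=1}^r s_j(V),\qquad \omega_r=S_r/r .$$

## III. Flat Controllers

The error gate $W(z)=U(0)^{-1}U(z)$ is an entire function of $z$. It has determinant one and is unitary for real $z$. We call a controller *$n$-flat* if

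$$W(\delta)=I+O(\delta^n)\quad\text{as }\delta\to0 .$$

Every controller is $1$-flat, and an $n$-flat controller is usually said to be robust to order $n-1$. At perfect nominal fidelity, flatness can be read from the fidelity itself. Low-order relations of this kind appear in [18].

**Lemma 1.** *If $\mathcal F_0=1$, the controller is $n$-flat if and only if $1-\mathcal F_\delta=O(\delta^{2n})$.*

*Proof.* Here $\mathcal F_\delta=|\operatorname{Tr}W(\delta)|/N$. For small $\delta$, the eigenphases $\theta_j$ of $W(\delta)$ are small, and they sum to zero because $\det W=1$. Hence

$$1-\mathcal F_\delta^2=\frac1{N^2}\sum_{j,l}\big(1-\cos(\theta_j-\theta_l)\big)=\frac{1+o(1)}N\sum_j\theta_j^2 .$$

Also $\|W(\delta)-I\|_F^2=(1+o(1))\sum_j\theta_j^2$. ∎

## IV. Singular Values of the Gate Error

Theorems 1 and 2 supply the estimates for the certificates in Section V. Two lemmas prepare them. The first bounds growth in the complex plane, and the second converts a zero of high order into smallness on an interval.

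**Lemma 2.** *For integers $a,b\ge0$ with $a+b\le r\le N$,*

$$\|\wedge^aW(z)\|\,\|\wedge^bW(z)^{-1}\|\le e^{S_r|\operatorname{Im}z|}.$$

*Proof.* Let $A_k$ be the $k$th exponent in (1) at $\delta=z$. Its Hermitian part is $B_k=(\operatorname{Im}z)\Delta\alpha^{(k)}\overline H$. Since $A_k-B_k$ is skew-Hermitian, the Lie product formula and multiplicativity give

$$\log\|\wedge^ae^{A_k}\|\le\sum_{j\le a}\lambda_j(B_k),\qquad \log\|\wedge^be^{-A_k}\|\le-\sum_{j>N-b}\lambda_j(B_k),$$

with eigenvalues in decreasing order. The two index sets are disjoint, so the right sides add up to at most $\sum_{j\le r}s_j(B_k)$. Summing over $k$ gives $S_r|\operatorname{Im}z|$. ∎

The next lemma is a classical Phragmén–Lindelöf estimate. For Bessel functions it reduces to Kapteyn's inequality [19, §8.7].

**Lemma 3.** *Let $f$ be entire, with a zero of order at least $p\ge1$ at the origin. Suppose $|f|\le1$ on $\mathbb R$ and $|f(z)|\le Ke^{\sigma|\operatorname{Im}z|}$ for some $K,\sigma\ge0$. Then, for real $x$ and $t\ge0$,*

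$$|f(x)|\le\exp(\sigma|x|\sinh t-pt).$$

*Proof.* We may assume $x\ne0$ and $t>0$. Put $a=|x|\cosh t$, and let $\Omega$ be the plane with the real rays $|z|\ge a$ removed. On $\Omega$ define

$$v(z)=\sqrt{a^2-z^2},\qquad \psi(z)=\frac{z}{a+v(z)},$$

using the principal root. Then

$$2(\operatorname{Re}v)^2=|a^2-z^2|+a^2-\operatorname{Re}z^2\ge|z|^2-\operatorname{Re}z^2=2(\operatorname{Im}z)^2 .$$

The function $\psi$ has a simple zero at the origin and is bounded away from zero outside any neighborhood of it. Thus $g=fe^{-\sigma v}\psi^{-p}$ is analytic and bounded on $\Omega$.

As $z$ approaches either ray, $\operatorname{Re}v\to0$ and $|\psi|^2=|a-v|/|a+v|\to1$. So $\limsup|g|\le1$ at every finite boundary point. The maximum principle for bounded functions permits the exceptional point at infinity, and gives $|g|\le1$. Finally, $v(x)=|x|\sinh t$ and $|\psi(x)|=e^{-t}$. ∎

**Theorem 1.** *For an $n$-flat controller and real $\delta$, let $d_j=\tfrac12s_j(W(\delta)-I)$. For all $1\le r\le N$ and $t\ge0$,*

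$$\prod_{j=1}^rd_j\le\exp\!\big(\tfrac12S_r|\delta|\sinh t-nrt\big).\tag{3}$$

*Proof.* Consider the entire function

$$E(z)=\tfrac14\big(2I-W(z)-W(z)^{-1}\big)=-\tfrac14W(z)^{-1}\big(W(z)-I\big)^2 .$$

It vanishes to order at least $2n$ at the origin, so $\wedge^rE$ vanishes to order at least $2nr$. On the real axis, $E=\tfrac14(W-I)^\dagger(W-I)$. There $\wedge^rE$ is positive semidefinite with norm at most one, and

$$\|\wedge^rE(\delta)\|=\prod_{j\le r}d_j^2 .$$

Expand an $r\times r$ minor of $E$ by multilinearity and Laplace's rule. Each of the finitely many terms is a constant times an $a\times a$ minor of $W$ times a $b\times b$ minor of $W^{-1}$, with $a+b\le r$. Lemma 2 therefore gives $\|\wedge^rE(z)\|\le Ke^{S_r|\operatorname{Im}z|}$ for some constant $K$.

Apply Lemma 3 to $f(z)=\langle\xi,\wedge^rE(z)\,\xi\rangle$ for a unit vector $\xi$, with $\sigma=S_r$ and $p=2nr$. Maximizing over $\xi$ and taking square roots gives (3). ∎

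The exterior power multiplies the order of the zero by $r$, but raises the growth rate only to $S_r$. The $r$th singular value of the error is therefore governed by the mean $\omega_r$, which can be much smaller than $\|V\|$.

**Theorem 2.** *For an $n$-flat controller with $n\ge2$, every real $\delta$, and every unitarily invariant norm $\|\cdot\|_{\rm ui}$,*

$$\|U(\delta)-U(0)\|_{\rm ui}\le\frac{n}{n^2-1}\,|\delta|\,\|V\|_{\rm ui}.\tag{4}$$

*Proof.* Fix $r$ and $\delta\ne0$. Define

$$\rho=\frac{S_r|\delta|}{2n},\qquad \phi(u)=\operatorname{arcosh}\max\{1,u/\rho\}.$$

For $m\le r$, apply (3) with $m$ factors and $t=\phi(m)$. Since $S_m\le S_r$,

$$\sum_{j\le m}\log d_j\le n\big(\rho\sinh\phi(m)-m\phi(m)\big)=-n\int_0^m\phi(u)\,du .$$

The numbers $b_j=-n\int_{j-1}^j\phi$ are nonincreasing, so they weakly majorize the numbers $\log d_j$ for $j\le r$. Terms with $d_j=0$ can be omitted. The exponential is convex and increasing, so $\sum_{j\le r}d_j\le\sum_{j\le r}e^{b_j}$ [17, Sec. II.3]. Jensen's inequality now gives

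$$\sum_{j\le r}d_j\le\int_0^\infty e^{-n\phi(u)}du=\rho+\rho\int_0^\infty e^{-nt}\sinh t\,dt=\frac{\rho\,n^2}{n^2-1}.$$

Thus, for every $r$,

$$\sum_{j\le r}s_j(W(\delta)-I)\le\frac{n}{n^2-1}|\delta|\sum_{j\le r}s_j(V).$$

By Ky Fan's dominance theorem [17, Sec. IV.2], these inequalities imply the same bound in every unitarily invariant norm. ∎

Without flatness, Duhamel's formula gives (4) with constant one. Theorem 2 also shows that the nominal derivatives of *any* propagator constrain it over a long interval.

**Corollary 1.** *Let two controllers have the same structure, interval length, and exposure. If $U_1(\delta)-U_2(\delta)=O(\delta^n)$ with $n\ge2$, then for all real $\delta$,*

$$\|U_1(\delta)-U_2(\delta)\|_F\le\frac{2n}{n^2-1}\,C|\delta| .$$

*Proof.* Reverse the second controller, negate its Hamiltonians and weights, and append it to the first. The result has propagator $U_2^{-1}U_1$, is $n$-flat, and has exposure $2T$. Apply (4). ∎

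## V. Robustness Margins

We first turn these estimates into certified radii and construct controllers that test them. We then treat imperfect nominal fidelity and inexact cancellation.

*a) Certified radii.* Set $\vartheta_0=\arccos\mathcal F_0$, $\vartheta_{\rm Th}=\arccos\mathcal F_{\rm Th}$, and

$$\chi=2\sin\frac{\vartheta_{\rm Th}-\vartheta_0}{2}.$$

The Fubini–Study angle $\Theta(A,B)=\arccos(|\operatorname{Tr}A^\dagger B|/N)$ between unitaries obeys the triangle inequality. It also satisfies $2\sin(\Theta/2)\le\|A-B\|_F/\sqrt N$. Consequently,

$$\|W(\delta)-I\|_F<\chi\sqrt N\quad\Longrightarrow\quad\mathcal F_\delta>\mathcal F_{\rm Th}.\tag{5}$$

**Corollary 2.** *An $n$-flat controller with $n\ge2$ and any nominal fidelity $\mathcal F_0>\mathcal F_{\rm Th}$ has*

$$\mathcal M\ge\Big(n-\frac1n\Big)\frac{\chi\sqrt N}{C}\ge\Big(n-\frac1n\Big)R_{\rm Lip}.\tag{6}$$

*When $\mathcal F_0=1$, one has $\chi=\sqrt{2\varepsilon}$.*

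*Proof.* The first inequality combines (4) and (5). The second follows from $\mathcal F_0-\mathcal F_{\rm Th}=\chi\sin\frac{\vartheta_{\rm Th}+\vartheta_0}2\le\chi\sin\vartheta_{\rm Th}$. ∎

This certificate needs no off-nominal evaluation of the fidelity. A further radius is available when the spectrum of the structure is known.

**Corollary 3.** *An $n$-flat controller with $\mathcal F_0=1$ satisfies, for all $1\le r\le N$ and $t\ge0$,*

$$1-\mathcal F_\delta\le\frac{2(r-1)}N+2\exp\big(\omega_r|\delta|\sinh t-2nt\big).\tag{7}$$

*In particular,*

$$\mathcal M\ge\frac{4n}{e\,\omega_{\lceil N\varepsilon/4\rceil}}\Big(\frac\varepsilon4\Big)^{1/(2n)}.\tag{8}$$

*Proof.* We have $1-\mathcal F_\delta\le\|W-I\|_F^2/(2N)=\frac2N\sum_jd_j^2$. Use $d_j\le1$ for $j<r$. For $j\ge r$, use $d_j\le(d_1\cdots d_r)^{1/r}$ and (3). This proves (7).

Now take $r=\lceil N\varepsilon/4\rceil$ and $t=1+\frac1{2n}\log(4/\varepsilon)$. The first term of (7) is less than $\varepsilon/2$. Within the radius (8), $\omega_r|\delta|\sinh t\le2n$, so the second term is at most $\varepsilon/2$. ∎

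*b) Worst-case controllers.* Let $\mathcal T_L$ be the space of real trigonometric polynomials with frequencies $j/L$, where $|j|\le L$. By Vandermonde's determinant, the derivatives of orders $0,\dots,2L$ at the origin are linear coordinates on $\mathcal T_L$. Thus, for fixed $L$, small prescribed derivatives are matched by a uniformly small polynomial.

**Lemma 4.** *For $A\in\mathcal T_L$ with $|A|\le1$, there is an $SU(2)$-valued product*

$$w(x)=w(0)\prod_{l=1}^{2L}e^{-\mathrm ix\Sigma_l/(2L)}\tag{9}$$

*with $\frac12\operatorname{Tr}w=A$, where each $\Sigma_l$ is unitarily conjugate to $\sigma_z$.*

*Proof.* The Fejér–Riesz theorem gives $1-A^2=|B|^2$, where $B$ is a complex trigonometric polynomial with frequencies $j/L$, $|j|\le L$. Put

$$w=\begin{pmatrix}A&B\\-\overline B&A\end{pmatrix}.$$

This is a Laurent polynomial in $\zeta=e^{\mathrm ix/(2L)}$ with only even powers, of some degree $2d\le2L$, and it is $SU(2)$-valued on the unit circle. By [16, Thm. 2], any such polynomial is a constant unitary times $2d$ factors $\zeta\Pi_l+\zeta^{-1}(I-\Pi_l)$, with rank-one orthogonal projections $\Pi_l$. Take $\Sigma_l=I-2\Pi_l$, and add cancelling pairs of factors if $d<L$. ∎

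**Lemma 5.** *There are products $w_n$ of the form (9) and real numbers $x_n$ such that*

$$w_n(x)=I+O(x^n),\qquad w_n(x_n)=-I,\qquad |x_n|\le(2+o(1))\,n .$$

*Proof.* The Bessel function $J_n$ has a zero of order $n$ at the origin and Fourier spectrum in $[-1,1]$. On the real axis it is bounded by one and tends to zero at infinity. Its modulus is maximal only at its first extrema $\pm j_n'$, and $j_n'/n\to1$ [19, §§15.31, 15.83].

We use Lewitan's periodization [20]. With $k_L(u)=\big(\frac{\sin(u/2L)}{u/2L}\big)^2$, define

$$g_L(u)=\sum_{m\in\mathbb Z}(J_nk_L)(u+2\pi Lm).$$

The Fourier transform of $J_nk_L$ is continuous and supported in $[-1-1/L,\,1+1/L]$. Poisson summation therefore gives $g_L\in\mathcal T_L$. Since $\sum_mk_L(u+2\pi Lm)=1$, we have $|g_L|\le1$. For $|u|\le\pi L$, we also have

$$|g_L(u)-J_n(u)|\le\sup_{|y|\ge\pi L}|J_n(y)|+|J_n(u)|\big(1-k_L(u)\big).$$

The right side tends to zero uniformly as $L\to\infty$. Bernstein's inequality bounds every derivative of $g_L$ by one, so the derivatives converge locally to those of $J_n$.

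Take $L$ divisible by $n$. Subtract from $g_L$ an element of $\mathcal T_n\subset\mathcal T_L$ that matches its derivatives of orders below $n$ at the origin. These derivatives tend to zero, so the correction can be chosen to tend to zero uniformly. For large $L$, the corrected polynomial therefore attains its maximal modulus at a point $u_n$ with $|u_n|\le j_n'+1$. Divide it by that maximum and call the result $g$.

Apply Lemma 4 to $A(x)=1-2g(x/2)^2\in\mathcal T_{2L}$. The resulting product satisfies

$$\|w_n(x)-I\|^2=2-2A(x)=4g(x/2)^2 .$$

It is thus $I+O(x^n)$. At $x_n=2u_n$ its trace is $-2$, so it equals $-I$. ∎

**Remark 1.** The qubit controller $w_n$ has $V=\sigma_z$. It shows that the constant in (4) cannot be smaller than $2/|x_n|\ge(1-o(1))/n$. The first bound in (6) is also asymptotically sharp at every rational $\varepsilon$. Write $\varepsilon=4h/N$, and take $W=w_n^{\oplus h}\oplus I$ with $\mathcal F_0=1$. Then $C=\sqrt{2h}$, so (6) gives $2(n-1/n)$, while $\mathcal M\le|x_n|\le(2+o(1))n$.

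For a given structure, the guaranteed margin is governed by the mean of roughly the largest $\varepsilon/2$ fraction of its singular values.

**Theorem 3.** *Fix $\overline H$, $T$, $U_f$, and $\varepsilon\in(0,1)$, and put $r=\lceil N\varepsilon/2\rceil$. Let $\mathcal M_n$ be the infimum of the margins of all unrestricted $n$-flat controllers with exposure $T$ and $\mathcal F_0=1$. Then*

$$\frac2{\omega_r}\le\liminf_{n\to\infty}\frac{\mathcal M_n}n\le\limsup_{n\to\infty}\frac{\mathcal M_n}n\le\frac4{\omega_r}.$$

*If the spectrum of $\overline H$, with multiplicities, is symmetric about zero, the constant $4$ can be replaced by $2(1+1/r)$. If in addition $r$ is even or $r=1$, then $\mathcal M_n/n\to2/\omega_r$.*

*Proof.* Fix $0<\kappa<1$ and choose $t>0$ with $\kappa\sinh t<t$. For $|\delta|\le2\kappa n/\omega_r$, the last term of (7) is at most $2e^{2n(\kappa\sinh t-t)}$, which tends to zero. The first term is strictly less than $\varepsilon$. Letting $\kappa\uparrow1$ proves the lower bound.

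For the upper bound, put $h=\lceil r/2\rceil=\lceil N\varepsilon/4\rceil$, so that $2h\le N$. Diagonalize $V$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and set

$$\nu=\frac1{2h}\sum_{j\le h}(\lambda_j-\lambda_{N+1-j}).$$

Let $X$ be the permutation that exchanges $j$ and $N+1-j$ for each $j\le h$. Average $\frac12(V-XVX)$ over cyclic shifts of these $h$ pairs. After reordering the basis, the result is $D=\nu\,\sigma_z^{\oplus h}\oplus0$.

Thus $D$ is a convex combination of commuting unitary conjugates of $\pm V$. It follows that $e^{-\mathrm i\delta cD}$ is realized exactly with exposure $|c|T$. Conjugating such factors by fixed unitaries, we realize

$$W(\delta)=w_n(\nu\delta)^{\oplus h}\oplus I$$

with exposure $T$. A final fixed unitary supplies the target. The normalized trace of $W$ is real and continuous. It equals one at the origin and $1-4h/N\le1-\varepsilon$ at $\delta=x_n/\nu$. Hence $\limsup\mathcal M_n/n\le2/\nu$.

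For a symmetric spectrum, $\nu=\omega_{2h}$. This equals $\omega_r$ if $r$ is even or $r=1$, and it is always at least $r\omega_r/(r+1)$.

For a general spectrum, define

$$p_+(a)=\sum_{j\le a}\lambda_j,\qquad p_-(a)=-\sum_{j>N-a}\lambda_j .$$

Both sequences are concave and vanish at $0$ and $N$. For $h\le a\le r$, concavity gives $p_\pm(a)\le\frac ah\,p_\pm(h)$. For $1\le a<h$, it gives

$$p_\pm(a)\le\frac{N-a}{N-h}\,p_\pm(h)\le\frac{2h-1}h\,p_\pm(h).$$

Since $r\ge2h-1$, we obtain $p_\pm(a)\le\frac rh\,p_\pm(h)$ for all $0\le a\le r$. Finally, $S_r=p_+(a)+p_-(b)$ for some $a+b=r$. Thus $S_r\le2r\nu$, and $2/\nu\le4/\omega_r$. ∎

*c) Flat but imperfect fidelity.* By Lemma 1 and Corollary 2, the condition $\mathcal F_\delta=1+O(\delta^{2n})$ forces $\mathcal M\ge(n-1/n)\sqrt{2N\varepsilon}/C$. This dimension-free growth is lost if the constant term is even slightly below one.

**Theorem 4.** *Let $0<\varepsilon_0<\varepsilon<1$ and let $p\ge1$ be an integer. In some dimension $N$, there are a structure and an unrestricted controller with $1-\varepsilon_0\le\mathcal F_0<1$ and $\mathcal F_\delta=\mathcal F_0+O(\delta^p)$, for which*

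$$\mathcal M\le\frac{4\sqrt{2N\varepsilon}}{C}\le10R_{\rm Lip}.$$

*Proof.* Choose a rational $q\in[\varepsilon/2,\,2\varepsilon/3)$, and set $A_1(x)=1-2\sin^4(x/4)\in\mathcal T_2$. For a large integer $\Lambda$, each Taylor coefficient of $2q\Lambda^3\sin^4(x/4\Lambda)$ is $O(1/\Lambda)$. Hence there is $A_2\in\mathcal T_p$ with $|A_2|\le1$ and

$$A_2(x)=2q\Lambda^3\sin^4(x/4\Lambda)+O(x^p).$$

Take $\Lambda$ so large that also $\Lambda^{-3}\le\varepsilon_0$ and $q+1/\Lambda\le2\varepsilon/3$.

Choose integers with $2h_1/N=q$ and $2h_2/N=\Lambda^{-3}$, and let

$$\overline H=\sigma_z^{\oplus h_1}\oplus(\Lambda\sigma_z)^{\oplus h_2}\oplus0,\qquad U_f=I .$$

Run the products given by Lemma 4 for $A_1$ and $A_2$ on the two groups of blocks, using a common refinement of their time grids. The exposure is one, so $C^2/N=q+1/\Lambda\le2\varepsilon/3$. The normalized trace is

$$\frac{\operatorname{Tr}U(\delta)}N=1-\Lambda^{-3}-2q\sin^4(\delta/4)+\Lambda^{-3}A_2(\Lambda\delta).$$

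It equals $1-\Lambda^{-3}+O(\delta^p)$ near the origin and is at most $1-\varepsilon$ at $\delta=2\pi$. By continuity,

$$\mathcal M\le2\pi<4\sqrt3\le4\sqrt{2N\varepsilon}/C .$$

Finally, $\Lambda^{-3}\le\varepsilon/6$, so (2) gives $R_{\rm Lip}\ge\frac5{12}\sqrt{2N\varepsilon}/C$. ∎

In this example, a small and rapidly varying block cancels the derivatives of the trace, while those of the propagator remain nonzero.

*d) Residual derivatives.* Numerical designs cancel derivatives only approximately. Together with (5), the following bound gives a certificate from nominal data in that case.

**Theorem 5.** *For any controller, $n\ge1$, and $1\le r\le N$, let $P(z)=\sum_{k=1}^{n-1}P_kz^k$ be the Taylor polynomial of $W-I$. Put $\rho=n/\omega_r$ and $\beta=r^{-1/2}\sum_k\|P_k\|_F\,\rho^k$. For real $\delta$ with $|\delta|\le\rho$,*

$$\frac{\|W(\delta)-I\|_F^2}{N}\le\frac{4(r-1)}N+\left[\frac{\|P(\delta)\|_F}{\sqrt N}+3(1+\beta)\Big(\frac{e\,\omega_r|\delta|}{n}\Big)^{n}\right]^2 .$$

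*Proof.* Let $Y=W-I-P$. Rotfel'd's inequality [17, Sec. IV.2] states that

$$\det(I+|A+B|)\le\det(I+|A|)\det(I+|B|).$$

Compress $W-I$ and $-P$ between the leading $r$ left and right singular vectors of $Y$. Compression does not increase singular values, so

$$\|\wedge^rY\|\le\prod_{j\le r}\big(2+s_j(W)\big)\prod_{j\le r}\big(1+s_j(P)\big).$$

On $|z|=\rho$, the first product is at most $3^r\max_{a\le r}\|\wedge^aW\|\le3^re^{nr}$ by Lemma 2. The second is at most $(1+\beta)^r$ by the arithmetic–geometric mean and Cauchy–Schwarz inequalities. Since $\wedge^rY$ vanishes to order at least $nr$, the Schwarz lemma on this disk gives

$$s_r(Y(\delta))\le\|\wedge^rY(\delta)\|^{1/r}\le3(1+\beta)\,(e|\delta|/\rho)^n .$$

Let $\Pi$ project onto the first $r-1$ right singular vectors of $Y(\delta)$. Then

$$\|(W-I)\Pi\|_F\le2\sqrt{r-1},\qquad \|(W-I)(I-\Pi)\|_F\le\|P\|_F+\sqrt N\,s_r(Y).$$

Squaring and adding proves the claim. ∎

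## VI. Case Study: Collective Perturbations

We compare the certificates on $Q$ qubits, with $\mathcal F_0=1$ and $\varepsilon=10^{-3}$. Let $Z=Q^{-1/2}\sum_\ell\sigma_z^{(\ell)}$. We take $V$ to be a common detuning or a uniform all-to-all Ising coupling,

$$V_1=Z,\qquad V_2=(Z^2-I)/\sqrt2 .$$

In both cases $C/\sqrt N\to1$ as $Q\to\infty$, so $R_{\rm Lip}$ tends to about $0.022$.

The natural comparison is the Taylor remainder bound. At a real point, the $n$th derivative of $U$ is $n!$ times a time-ordered integral of $n$ perturbation factors separated by unitaries. For an $n$-flat controller, Hölder's inequality gives

$$\|W(\delta)-I\|_F\le\|V^n\|_F\,|\delta|^n/n! .\tag{10}$$

This is stronger than its operator-norm version, whose radius tends to zero as $Q\to\infty$ at fixed $n$.

The spectral distribution of $Z$ converges, with all moments, to that of a standard Gaussian $G$ with density $\varphi$. For small $q$, let $u$ satisfy $\Pr(|G|>u)=q$. Then $\omega_{\lceil Nq\rceil}$ tends to $2\varphi(u)/q$ for $V_1$ and to $\sqrt2\,u\varphi(u)/q$ for $V_2$. At $q=\varepsilon/4$, these values are about $3.90$ and $10.1$.

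**Table I.** Certified radii for $n$-flat controllers in the limit $Q\to\infty$, rounded to two digits.

| Structure | Bound | $n=4$ | $n=8$ | $n=16$ | Large $n$ |
|---|---|---|---|---|---|
| Both | Lipschitz (2) | 0.022 | 0.022 | 0.022 | 0.022 |
| Both | Frobenius (6) | 0.17 | 0.35 | 0.71 | $0.045\,n$ |
| $V_1$ | Remainder (10) | 0.57 | 1.0 | 1.6 | $0.43\sqrt n$ |
| $V_1$ | Spectral (8) | 0.53 | 1.8 | 4.7 | $0.38\,n$ |
| $V_2$ | Remainder (10) | 0.25 | 0.31 | 0.34 | 0.35 |
| $V_2$ | Spectral (8) | 0.21 | 0.69 | 1.8 | $0.15\,n$ |

Table I shows that the remainder bound can be better at low order. Its radius grows only as $\sqrt n$ for $V_1$ and saturates for $V_2$, whereas (6) and (8) grow linearly. The spectrum of $V_1$ is symmetric, so Theorem 3 identifies the optimal slope as about $0.54$ when $n\to\infty$ is followed by $Q\to\infty$.

The advantage over the operator norm is a large-system effect. For $N\le2/\varepsilon$, as in the three-qubit example of [1], Theorem 3 has $r=1$ and $\omega_r=\|V\|$.

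## VII. Conclusion

For one static affine parameter in a closed system, cancelling the first $n-1\ge1$ derivatives of the propagator multiplies the Frobenius-norm certified radius by at least $n-1/n$. For unrestricted, nominally perfect controllers, the large-order guaranteed margin is set within a factor of two by a mean of the largest singular values of the structure. Cancelling derivatives of an imperfect fidelity gives no comparable dimension-free guarantee. We have not determined the best constant in (4) at finite $n$, the exact slope for asymmetric spectra, or the worst case for a prescribed set of control Hamiltonians.
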